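# SEQUENTIAL SEARCH FOR AN OBJECT WHICH ATTACKS THE SEARCHER: INDEX RULES AND THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A stationary object has a known location distribution. If it lies at $x$, effort spent at $x'$ exposes the Searcher to destruction at rate $h(x',x)$. He wishes to find the object before he is destroyed. The index rule with weights $u$ places effort where the conditional detection rate, divided by $u$, is greatest. Let $K(x',x)=h(x',x)/u(x')$.

For finitely many cells and divisible effort, it is shown that this rule is optimal for all location distributions and all exponential detection functions if and only if $K$ is symmetric and satisfies Frostman's maximum principle. Sufficiency extends to continuous regions and concave detection functions. If a symmetric $K$ satisfies the principle only up to a factor $\kappa$, the rule earns at least $1/\kappa$ of the value. In the plane, the unweighted rule therefore earns at least one fifth of the value whenever the danger is a nonincreasing function of distance, and this fraction is sharp. Approximate and exact results are also obtained for indivisible looks.

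**1. Introduction.** The classical problems of search for a stationary object are solved by index rules. Koopman [9] treated divisible effort, and the resulting theory of uniformly optimal plans is presented by Stone [17]. Blackwell (see [13]) treated discrete looks with costs. Sweat [18] replaced the cost of a look in cell $i$ by a probability $\beta_i$ of surviving it. He proved that the Searcher should maximize the conditional detection probability divided by $1-\beta_i$.

Hall [6] extended Sweat's problem to random overlook probabilities. Kadane [8] solved a related sequencing problem, and games built on such models were solved by Lidbetter [11] and by Yao, Lidbetter and Baykal-Gürsoy [20]. In these models a look in one cell multiplies the prospects of all other cells by a common factor. The same is true of Gittins's theorem [4] and of Nash's multiplicative generalization [15].

Sweat secured this property by assuming that the object does not attack. A hostile object, however, threatens the Searcher more at short range than at long range. Survival then carries information, and a look in one cell can reverse the ranking of two others. Races between a searcher and a target have been studied by Iida [7] under the name of forestalling detection, and no novelty is claimed for the model. Our question is which forms of danger leave the index rule valid. We know of no earlier answer.

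The answer is a condition from potential theory: for every allocation of effort, the most dangerous position of the object must be among the places searched. This is the maximum principle of Frostman [3]. The results are as follows.

(i) Suppose effort is divisible, detection is concave, and the weighted danger $K$ is symmetric and satisfies the principle. Then every index plan is optimal for all budgets at once, and its payoff is given by a family of static equilibrium problems. If the principle holds up to a factor $\kappa$, at most that factor is lost (Theorem 1).

(ii) For finitely many cells, failure of symmetry or of the principle makes the rule suboptimal for some location distribution and some detection rates (Theorem 2).

(iii) If $K$ is a nonincreasing function of distance, the worst loss factor is exactly 2 on the line, 5 in the plane and 12 in space. For a plane region and danger $r^{-a}$ at distance $r$, $0<a<2$, nothing is lost (Theorem 3).

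(iv) With indivisible looks, the guarantee in (i) for an unlimited budget is multiplied by $\sqrt{\beta_*}$, where $\beta_*$ is the least probability of surviving a look in the object's own cell (Theorem 4). Under a standard complexity assumption, no efficient algorithm approximates the value within a factor much smaller than $\kappa$.

(v) With indivisible looks and survival probabilities in $(0,1)$, the unweighted rule is exactly optimal for all location distributions and detection probabilities if and only if the danger is ultrametric. This follows from Theorem 5, which also contains Sweat's rule.

The main step is to bound the payoff, which depends on the order of search, by energies which do not. The tools then applied are classical: the Gauss variational problem and the comparison of masses through an equilibrium measure (see [10]). Farkas and Nagy [2] characterized the maximum principle by a different extremal property. Other borrowed arguments are credited where they occur.

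**2. Model.** The locations form a Borel set $X\subset\mathbb R^d$ with a finite measure $m$. We speak of *cells* when $X$ is finite with counting measure, and of a *region* when $X$ is bounded with Lebesgue measure. Null sets are ignored. Write $\langle f,g\rangle=\int fg\,dm$ and, for $f\ge0$, $|f|=\int f\,dm$.

The location has a bounded density $s$. Effort of density $z$ at the object's location $x$ detects it with probability $b(x,z)$. We assume that $b(x,0)=0$ and that $b$ is nondecreasing and concave in $z$, with bounded right derivative $b'$. Detection is *exponential* if $b(x,z)=1-e^{-\alpha(x)z}$. The rates $\alpha$ and the weights $u$ are positive, bounded, and bounded away from zero. The danger $h\ge0$ satisfies $\sup_x\int h(x',x)\,m(dx')<\infty$. All functions are Borel.

Given the location, detection and destruction are independent. Travel is free. The Searcher learns only that he is alive and has not yet succeeded, so his plan may be fixed in advance.

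Effort at $x$ will be recorded after multiplication by $u(x)$. Accordingly, put

$$K(x',x)=\frac{h(x',x)}{u(x')},\qquad Kf(x)=\int K(x',x)f(x')\,m(dx'),$$

$$y(x,z)=-\log\frac{s(x)\,b'(x,z/u(x))}{u(x)}.$$

Concavity gives $ze^{-y(x,z)}\le s(x)$. Thus $y$, which may equal $+\infty$, has the following property.

(1) *$y$ is bounded below, is nondecreasing and right-continuous in $z$, and tends to $+\infty$ with $z$, uniformly in $x$.*

A *plan* is a rate of effort $v_t(x)\ge0$ with $|v_t|=1$ for $t\ge0$. Its allocation at time $t$ is $n_t=\int_0^t v_{t'}\,dt'$. If the object is at $x$, the Searcher survives this allocation with probability $e^{-Kn_t(x)}$. Define the *level* of $x$ by

$$Y_t(x)=y(x,n_t(x))+Kn_t(x).$$

The payoff for a budget $T\le\infty$ is the probability of finding the object by time $T$ and before destruction:

$$H(T)=\int_0^T\langle e^{-Y_t},v_t\rangle\,dt. \tag{2}$$

Its supremum over plans is the value $V(T)$.

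Up to a factor independent of $x$, the quantity $e^{-Y_t(x)}$ is the conditional location density times the current detection rate, divided by $u(x)$. We therefore call $v$ an *index plan* if, for almost every $t$, $v_t$ vanishes off the set where $Y_t$ equals its essential infimum.

Finally, let $\kappa\in[1,\infty]$ be the least number such that, for all bounded $f\ge0$,

$$Kf\le1\ \text{ on }\{f>0\}\quad\Longrightarrow\quad Kf\le\kappa\ \text{ on }X. \tag{3}$$

The *maximum principle* is the statement $\kappa=1$. It holds for $K\equiv0$, which is Koopman's problem, and for $K\equiv1$, which is the divisible form of Sweat's.

**3. The solution.** In this section $K$ is symmetric. For real $\ell$ and bounded $n\ge0$, let

$$F_\ell(n)=\int_X\int_0^{n(x)}\bigl(\ell-y(x,z)\bigr)\,dz\,m(dx)-\tfrac12\langle n,Kn\rangle .$$

The three lemmas below use no property of $y$ except (1).

LEMMA 1. *$F_\ell$ has a maximizer $n^\ell$, and*

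$$y(x,z)+Kn^\ell(x)\le\ell\quad\text{for }0\le z<n^\ell(x),\qquad y(x,n^\ell(x))+Kn^\ell(x)\ge\ell . \tag{4}$$

*The mass $M(\ell)=|n^\ell|$ is nondecreasing, and $\Phi(\ell)=\max F_\ell$ equals $\int_{-\infty}^\ell M$.*

PROOF. Choose $C$ with $y(x,C)>\ell$ for all $x$. Truncation at $C$ does not decrease $F_\ell$, so we may work on the set $0\le n\le C$, which is weakly compact in $L^2(m)$.

The first term of $F_\ell$ is concave and, by Fatou's lemma, upper semicontinuous in norm. It is therefore weakly upper semicontinuous. If $n_k\to n$ weakly in this set, then $Kn_k\to Kn$ pointwise and boundedly, because the functions $K(\cdot,x)$ have bounded integrals. The second term is thus weakly continuous, and a maximizer $n$ exists.

If the first inequality in (4) fails, there are $\delta>0$ and a set $B$ of positive measure on which $n>\delta$ and $y(x,n-\delta)+Kn>\ell+\delta$. Subtracting $\varepsilon1_B$, with $\varepsilon<\delta$, raises $F_\ell$ by at least

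$$\varepsilon\delta\,m(B)-\tfrac12\varepsilon^2\langle1_B,K1_B\rangle ,$$

which is positive for small $\varepsilon$. If the second inequality fails, right continuity gives a set $B$ on which $y(x,n+\delta)+Kn<\ell-\delta$. Adding $\varepsilon1_B$ yields the same contradiction.

Lastly, $\Phi(\ell')\ge\Phi(\ell)+(\ell'-\ell)M(\ell)$ for all $\ell,\ell'$. So $\Phi$ is convex with subgradient $M$, and both vanish below $\inf y$. ∎

Define

$$U(T)=\int_{-\infty}^{\infty}e^{-\ell}\min\{T,M(\ell)\}\,d\ell . \tag{5}$$

LEMMA 2. *Every plan satisfies $H(T)\le U(T)$.*

PROOF. By monotone convergence we may take $T<\infty$. Since

$$e^{-Y}=\int e^{-\ell}(\ell-Y)^+\,d\ell , \tag{6}$$

we have $H(T)=\int e^{-\ell}L(\ell)\,d\ell$, where $L(\ell)=\int_0^T\langle(\ell-Y_t)^+,v_t\rangle\,dt$.

Fix $\ell$ and retain only the effort spent below level $\ell$. That is, let $v'_t=v_t1_{\{Y_t<\ell\}}$, with allocations $n'_t$. Then $n'_t\le n_t$, and $n'_T$ is bounded by (1). As $y$ is nondecreasing and $K\ge0$,

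$$L(\ell)\le\int_0^T\bigl\langle\ell-y(\cdot,n'_t)-Kn'_t,\ v'_t\bigr\rangle\,dt=F_\ell(n'_T)\le\Phi(\ell).$$

The equality uses the substitution $z=n'_t(x)$ and the identity $\int_0^T\langle Kn'_t,v'_t\rangle dt=\frac12\langle n'_T,Kn'_T\rangle$, which holds by symmetry.

The function $L$ also has Lipschitz constant $T$. Use $L\le\Phi$ up to the level at which $M$ reaches $T$, and the Lipschitz bound beyond it. This gives $L(\ell)\le\int_{-\infty}^\ell\min\{T,M\}$. Multiplying by $e^{-\ell}$ and integrating proves the lemma. ∎

LEMMA 3. *Let $\kappa<\infty$. If $n\ge0$ is integrable and $y(x,n(x))+Kn(x)\ge\ell'>\ell$ on $X$, then $M(\ell)\le\kappa|n|$.*

PROOF. Put $f=(n^\ell-n)^+$, $g=(n-n^\ell)^+$ and $P=\{f>0\}$. On $P$, (4) gives $y(x,n(x))+Kn^\ell(x)\le\ell$, whence $Kf+(\ell'-\ell)\le Kg$. Since $f$ is bounded, there is an $\varepsilon>0$ with

$$\varepsilon f+Kf\le Kg\quad\text{on }P.$$

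Apply Lemma 1 at level 1 to the function which equals $\varepsilon z$ on $P$ and $+\infty$ off $P$. We obtain a bounded $\gamma\ge0$, vanishing off $P$, such that $\varepsilon\gamma+K\gamma\ge1$ on $P$ and $K\gamma\le1$ on $\{\gamma>0\}$. By (3), $K\gamma\le\kappa$ everywhere. Hence

$$|f|\le\langle f,\varepsilon\gamma+K\gamma\rangle=\langle\varepsilon f+Kf,\gamma\rangle\le\langle Kg,\gamma\rangle=\langle g,K\gamma\rangle\le\kappa|g| .$$

Therefore $M(\ell)=|n|+|f|-|g|\le|n|+(\kappa-1)|g|\le\kappa|n|$. ∎

THEOREM 1. *Let $K$ be symmetric with $\kappa<\infty$.*

(i) *For every index plan and every $T\le\infty$,*

$$U(T)/\kappa\le H(T)\le V(T)\le U(T).$$

(ii) *If $K$ satisfies the maximum principle, every index plan is optimal for all $T$ simultaneously, with payoff $U(T)$.*

(iii) *If detection is exponential, an index plan exists.*

PROOF. Let $\lambda(t)$ be the essential infimum of $Y_t$ under an index plan. Since $|n_t|=t$, Lemma 3 shows that $\lambda(t)\le\ell$ whenever $t<M(\ell)/\kappa$. Thus

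$$H(T)=\int_0^Te^{-\lambda(t)}dt=\int e^{-\ell}\,\mathrm{meas}\{t\le T:\lambda(t)\le\ell\}\,d\ell\ \ge\int e^{-\ell}\min\Bigl\{T,\frac{M(\ell)}\kappa\Bigr\}d\ell . \tag{7}$$

The last integral is at least $U(T)/\kappa$. With Lemma 2, this proves (i) and (ii).

For (iii), write $y(x,z)=\varphi(x)+D(x)z$, where $D=\alpha/u\ge D_0>0$ and $\varphi\ge\ell_0$. Let $\mathscr C$ consist of the functions $g_\ell(x)$, $\ell\ge\ell_0$, which vanish at $\ell_0$ and are nondecreasing in $\ell$ with Lipschitz constant $1/D_0$. In the weak topology of $L^2(m\times e^{-\ell}d\ell)$, this convex set is compact and metrizable. Define

$$(\Gamma g)_\ell(x)=\frac1{D(x)}\max_{\ell_0\le a\le\ell}\bigl(a-\varphi(x)-Kg_a(x)\bigr)^+ .$$

Because $Kg_a$ is nondecreasing in $a$, $\Gamma$ maps $\mathscr C$ into itself. If $g^k\to g$ weakly, then for each $x$ the equi-Lipschitz functions $a\mapsto Kg^k_a(x)$ converge locally uniformly to $Kg_a(x)$. So $\Gamma g^k\to\Gamma g$ pointwise, and hence in norm. The Schauder–Tychonoff theorem supplies a fixed point $g$.

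For this $g$ we have $\varphi+Dg_\ell+Kg_\ell\ge\ell$. Where the inequality is strict, $g_\ell(x)$ is locally constant in $\ell$, so effort is added only at the lowest level. Integrating the inequality over a set of positive measure on which $\varphi$ is bounded shows that $|g_\ell|\to\infty$. Changing the clock from $\ell$ to $t=|g_\ell|$ gives an index plan. ∎

**4. Necessity of the maximum principle.** In this section $X$ consists of cells and $T=\infty$. We write $K_{ij}$ for $K(i,j)$.

THEOREM 2. *Suppose $K$ is not symmetric or does not satisfy the maximum principle. Then, for some exponential detection functions and some location distribution, the index plan is unique and is not optimal.*

PROOF. The numbers $D_j=\alpha(j)/u(j)>0$ are at our disposal. Let $A=K+\operatorname{diag}D$. An allocation $n$ raises the level of $j$ by $(An)_j=\sum_in_iA_{ij}$.

We shall find $D$, a set of cells $J$, a cell $k\in J$, and a nonzero $\mu\ge0$ on $J$ with these properties:

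(a) $A_{kk}>A_{kj}$ for all other $j\in J$.

(b) $(A\mu)_j\ge1$ on $J$, with equality where $\mu_j>0$.

(c) If the object is in $J$ and all levels in $J$ are equal, the only index plan is $v_t=\mu/|\mu|$.

(d) $\sum_jA_{kj}\mu_j\ne1$.

Granting this, choose $s$ on $J$ so that $s(j)D_j=ce^{A_{kj}}$, where $c$ normalizes. After effort $\theta$ in $k$ alone, cell $j$ has level $-\log c+(\theta-1)A_{kj}$. By (a), an index plan spends its first unit of effort in $k$. All levels in $J$ are then equal, and by (c) it continues at rate $\mu/|\mu|$.

By (b), the plan which makes this switch at time $\theta$ has payoff

$$g(\theta)=c\int_0^\theta e^{(1-t)A_{kk}}dt+c\sum_j\mu_je^{(1-\theta)A_{kj}} .$$

Now $g'(1)=c(1-\sum_jA_{kj}\mu_j)\ne0$ by (d), so the index plan is not optimal. It remains to arrange (a)–(d).

*Case 1: $K$ is not symmetric, say $K_{12}\neq K_{21}$.* Take $J=\{1,2\}$, $k=1$, and any $D$ with $A_{11}>A_{12}$ and $A_{22}>A_{21}$. A positive multiple $\mu$ of $(A_{22}-A_{21},\,A_{11}-A_{12})$ satisfies $A\mu=(1,1)$. Searching the cell of lower level reduces the gap between the levels, so an index plan keeps equal levels equal. This gives (c). Also $\sum_jA_{1j}\mu_j=1+(K_{12}-K_{21})\mu_2\ne1$.

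*Case 2: $K$ is symmetric.* Let $J$ be a minimal set on which the restriction of $K$ violates the principle. There are $\mu\ge0$, with support $J_0\subset J$, and $k\in J\setminus J_0$ such that, after scaling,

$$\max_{J_0}K\mu<1<(K\mu)_k .$$

By minimality, $J=J_0\cup\{k\}$ and the principle holds on $J_0$. Put $D_j=(1-(K\mu)_j)/\mu_j$ for $j\in J_0$. Then (b) and (d) hold.

The restriction of $K$ to $J_0$ is positive semidefinite, a finite case of a theorem of Ninomiya [16]. Indeed, suppose $Kf=-\eta f$ on $J_0$ with $\eta>0$ and $f\neq0$. Then $f$ takes both signs. The maximum of $Kf^+$ over $J_0$ is attained at a cell where $f>0$, and there $Kf^-=Kf^++\eta f$. Hence $\max Kf^->\max Kf^+$. Replacing $f$ by $-f$ gives the opposite inequality, a contradiction.

It follows that $A$ is positive definite on $J_0$. For large $D_k$ it is positive definite on $J$, and (a) holds.

To verify (c), let $v$ be an index plan starting from equal levels. Put $\bar\mu=\mu/|\mu|$ and $w_t=n_t-t\bar\mu$. Then

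$$\frac d{dt}\,\tfrac12\langle w_t,Aw_t\rangle=\langle v_t-\bar\mu,An_t\rangle+t\langle\bar\mu-v_t,A\bar\mu\rangle\le0 ,$$

because the probability vectors $v_t$ and $\bar\mu$ are carried by the cells of $J$ minimizing $An_t$ and $A\bar\mu$, respectively. Thus $w_t\equiv0$. ∎

Suppose $0<h(i,j)\le h(i,i)$ for all $i,j$. Then nothing is gained by letting the weights depend on the detection rates. For Case 1 now applies to every $D$, and symmetry of $K$ determines $u$ up to a constant factor.

**5. Danger a function of distance.** Let $K(x',x)=\psi(\|x'-x\|)$, with $\psi\ge0$ nonincreasing. For cells, $\psi$ is assumed finite. For a region, $\psi(\|\cdot\|)$ is assumed locally integrable.

Let $\nu_d$ be the largest number of unit vectors in $\mathbb R^d$ whose mutual angles all exceed $60^\circ$. Thus $\nu_1=2$, $\nu_2=5$ and $\nu_3=12$. That $\kappa$ is bounded in terms of $d$ is due to Ugaheri [19]. The constant 5 is familiar from greedy algorithms on unit disk graphs [12].

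THEOREM 3.

(i) *For cells or a region, $\kappa\le\nu_d$, so every index plan earns at least $V(T)/\nu_d$. No larger fraction is valid for all $\psi$ and all configurations of cells.*

(ii) *For a region, every index plan is optimal if $\psi(\|\cdot\|)$ is continuous and subharmonic away from the origin. This includes convex $\psi$ on the line, and $\psi(r)=c_0+c_1r^{-a}$ with $c_0,c_1\geq0$, $a>0$ and $d-2\le a<d$.*

PROOF. Let $f$ satisfy the hypothesis of (3), and let $S$ be the compact support of $f\,dm$. For a region, $Kf$ extends continuously to $\mathbb R^d$, being a convolution. In both cases, therefore, $Kf\le1$ on $S$.

Fix $x\notin S$ and $\varepsilon>0$, and put $S_1=S$. While $S_i$ is nonempty, choose $x_i\in S_i$ nearest to $x$. Let $C_i$ consist of the points of $S_i$ whose direction from $x$ is at most $60^\circ$ from that of $x_i$. Choose a compact $S_{i+1}\subset S_i\setminus C_i$ such that the rest of $S_i\setminus C_i$ contributes at most $\varepsilon$ to $Kf(x)$.

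The directions of the $x_i$ make mutual angles exceeding $60^\circ$, so there are at most $\nu_d$ steps. For $x'\in C_i$, the law of cosines gives $\|x'-x_i\|\le\|x'-x\|$. Hence

$$Kf(x)\le\sum_i\bigl(Kf(x_i)+\varepsilon\bigr)\le\nu_d(1+\varepsilon).$$

Thus $\kappa\le\nu_d$, and Theorem 1 applies.

For sharpness, place one cell at the origin and $\nu_d$ cells on the unit sphere at mutual distances exceeding 1. Let $\psi=1$ on $[0,1]$ and $\psi=0$ beyond. Take $u=1$ and exponential detection with a common rate $\alpha$. Give each outer cell probability $\sigma$ and the center $(1+\delta)\sigma$.

An index plan searches only the center until time $t_0=\alpha^{-1}\log(1+\delta)$. Afterwards each cell yields at most $\alpha\sigma e^{-t_0}$. Its payoff is therefore at most

$$\alpha\sigma\bigl[1+\delta+(\nu_d+1)e^{-t_0}\bigr].$$

Dividing all effort equally among the outer cells yields $\nu_d\alpha\sigma/(1+\alpha)$. Let $\alpha\to0$ and then $\delta\to0$.

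In (ii), $Kf$ is continuous on $\mathbb R^d$ and subharmonic off $S$. At infinity it tends to its infimum $\psi(\infty)|f|$. Its maximum is therefore attained on $S$, and $\kappa=1$. ∎

**6. Indivisible looks.** We return to cells $1,\dots,R$ and discrete looks. A look in $i$ detects an object there with probability $p(i)\in(0,1]$, and we put $q(i)=1-p(i)$. If the object is in $j$, the Searcher survives an unsuccessful look in $i$ with probability $\beta_{ij}\in(0,1]$. The strategy $\chi=(i_1,i_2,\dots)$ has payoff

$$H(\chi,s)=\sum_{k\ge1}s(i_k)\,p(i_k)\,q(i_k)^{N_k(i_k)}\prod_l\beta_{l,i_k}^{\,N_k(l)}, \tag{8}$$

where $N_k(l)$ counts the looks in $l$ before the $k$th, and $0^0=1$. Let $V(s)$ be the supremum. Sweat's model is the case $\beta_{ij}=\beta_i$.

An *index strategy* always chooses a cell maximizing $p(i)s(i\mid\cdot)/u_i$. Here $s(\cdot\mid\cdot)$ is the location distribution given failure and survival so far.

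THEOREM 4. *Suppose $-\log\beta_{ij}=u_iK_{ij}$, where $K$ is symmetric with $\kappa<\infty$. Let $\beta_*=\min_i\beta_{ii}$. Let $U=U(\infty)$ be computed from (5) with*

$$y(i,z)=-\log\bigl(s(i)p(i)q(i)^{\lfloor z/u_i\rfloor}/u_i\bigr).$$

*Then every index strategy $\chi$ satisfies*

$$U/\kappa\le H(\chi,s)\le V(s)\le U/\sqrt{\beta_*}\,.$$

*In particular, if $\kappa=1$, then $H(\chi,s)/V(s)\to1$ as $\beta_*\to1$, uniformly in $R$, $p$ and $s$.*

PROOF. This $y$ satisfies (1). Convert a strategy into a plan by spreading each look in $i$ over a time $u_i$. A look begun at level $Y$ contributes $u_ie^{-Y}$ to (8). By Jensen's inequality, its contribution to (2) is

$$e^{-Y}\int_0^{u_i}e^{-K_{ii}z}dz\ge u_ie^{-Y}\sqrt{\beta_{ii}}\,.$$

Lemma 2 now gives the upper bound.

For an index strategy, let $\lambda(t)$ be the level at which the look in progress at time $t$ began. Then $H(\chi,s)=\int_0^\infty e^{-\lambda(t)}dt$. When that look began, the allocation had mass at most $t$ and all levels were at least $\lambda(t)$. Lemma 3 and the computation (7) give the lower bound. ∎

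Thus, if $\kappa=1$ and no single look is fatal with probability above 0.01, the rule loses at most about one half of one per cent, however large the total risk.

The factor $\kappa$ cannot be much improved by any efficient method. We use two known results. First, if a graph has independence number $a$ and $K$ is the identity plus its adjacency matrix, then $\langle n,Kn\rangle\ge|n|^2/a$ for $n\ge0$ (Motzkin and Straus [14]). Second, unless $\mathrm{NP}\subset\mathrm{BPP}$, there is a $c>0$ such that, for all large $\Delta$, the independence number of graphs of maximum degree $\Delta$ cannot be approximated in polynomial time within a factor $c\Delta/\log^4\Delta$ (Chan [1]).

PROPOSITION. *Fix a rational $\beta\in[\frac14,1)$ and a large $\Delta$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time algorithm approximates $V(s)$ within a factor $c\Delta/(4\log^4\Delta)$ on the instances of Theorem 4 with $\kappa\le\Delta$ and all $\beta_{ij}\ge\beta$.*

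PROOF. Take $K$ as above for a graph of maximum degree $\Delta$, and let $u_i=-\log\beta$, $p(i)=1-\beta$, $s(i)=1/R$. The hypothesis of (3) forces $f\le1$, so $\kappa\le\Delta$.

Cycling through a largest independent set earns $a/(R(1+\beta))\ge a/(2R)$. On the other hand $y\ge\log R$, so $\Phi(\ell)\le\frac a2[(\ell-\log R)^+]^2$. Hence $U=\int e^{-\ell}\Phi\,d\ell\le a/R$. By Theorem 4, $a/2\le RV(s)\le2a$, and Chan's theorem applies. ∎

Exact optimality with indivisible looks requires more than the maximum principle. Call a matrix $W$ *ultrametric* if it is symmetric and $W_{ij}\ge\min(W_{ik},W_{kj})$ for all $i,j,k$, not necessarily distinct.

THEOREM 5. *Let $0<\beta_{ij}<1$ and $W_{ij}=(1-\beta_{ij})/u_i$.*

(i) *If some index strategy is optimal for each $p$ and $s$, then $W$ is ultrametric.*

(ii) *Suppose $W$ is ultrametric, and $u_i=u_j$ whenever $W_{ij}$ exceeds the least entry $W_0$ of $W$. Then every index strategy is optimal.*

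For constant $u$ the two parts give a necessary and sufficient condition. Sweat's rule is the case $W\equiv1$ of (ii).

PROOF. (i) A unique maximizer of the index is an optimal first look. The best payoff with a prescribed first look is continuous in $s$, so every maximizer is an optimal first look. Since all $\beta_{ij}<1$, iteration shows that every index strategy is optimal. We use distributions on two or three cells with $p(i)s(i)$ proportional to $u_i$, and omit the common factor.

Take two cells with $p=1$. Both orders are optimal, so $u_i+\beta_{ij}u_j=u_j+\beta_{ji}u_i$. This says $W_{ij}=W_{ji}$.

Take three cells with $p=1$. The order $(i,j,k)$ earns $u_iu_ju_kW_{ik}W_{jk}$ plus terms independent of the order. It can be optimal only if $W_{ij}$ is the least of $W_{ij},W_{ik},W_{jk}$. Each of the three cells begins an optimal order, so the least value occurs at least twice. This is the ultrametric inequality for distinct cells.

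Finally, suppose $W_{ii}<W_{ij}$. Take $p(j)=1$, and $p(i)$ so small that $r=q(i)\beta_{ii}>\beta_{ij}$. Then $(i,i,i,\dots)$ and $(j,i,i,\dots)$ are both index strategies. Their payoffs are $u_i/(1-r)$ and $u_j+\beta_{ji}u_i/(1-r)$. Equating them gives $r=\beta_{ij}$, a contradiction.

(ii) The relation "$i=j$ or $W_{ij}>W_0$" is an equivalence. For a class $G$, put $\beta_G=1-u_iW_0$, where $i\in G$. Then $\beta_{ij}=\beta_G$ for $i\in G$, $j\notin G$. On $G$, the matrix

$$B_{ij}=\log(\beta_G/\beta_{ij})-\delta_{ij}\log q(i)$$

is ultrametric with entries in $[0,\infty]$. Here and below $0\cdot\infty=0$.

Let $P_k$ be the product of the numbers $\beta_G$ belonging to the first $k$ looks. If the $k$th look is in $i\in G$, it earns $P_{k-1}e^{-Z}$, where

$$Z=-\log\bigl(s(i)p(i)\bigr)+\sum_{l\in G}N_k(l)B_{li}.$$

Its index is proportional to $e^{-Z}/(1-\beta_G)$. Fix an index strategy. Within $G$ it always chooses the least $Z$. Let $Z_1^*\le Z_2^*\le\cdots$ be the resulting values, continued by the same rule if $G$ is visited only finitely often. They tend to infinity, since $q<1$.

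*Claim: the values $Z$ of any sequence of $r$ looks in $G$ have sum at least $Z_1^*+\dots+Z_r^*$.* This greedy property of ultrametrics is due to Bhargava and to Grinberg and Petrov (see [5]); we include a proof.

By symmetry of $B$, the sum depends only on the counts $N$. Suppose the claim holds for $r$. Let $N$ have total $r+1$, and let $N^*$ be the counts of the first $r$ greedy looks.

The nonempty balls $\{j:B_{ij}>t\}$, together with $G$ and the singletons, are pairwise nested or disjoint. Start from $G$, and pass repeatedly to a maximal proper member in which $N$ has more looks than $N^*$. We reach a cell $i$ such that $N$ has more looks than $N^*$ in every member containing $i$.

Let $N'$ be $N$ with one look in $i$ removed. Integration over $t\ge0$ gives $\sum_lN'(l)B_{li}\ge\sum_lN^*(l)B_{li}$. Thus a look in $i$ made after $N'$ has value at least $Z^*_{r+1}$. The induction hypothesis for $N'$ proves the claim.

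Now let $Z_1,Z_2,\dots$ be the values in $G$ under an arbitrary strategy. Among the first $r$ looks in $G$, delete those with $Z_k\ge\ell$. This can only lower the other values, so the claim gives

$$\sum_{k\le r}(\ell-Z_k)^+\le\sum_{k\le r}(\ell-Z_k^*)^+ .$$

By (6), the partial sums of $e^{-Z_k}$ are dominated by those of $e^{-Z_k^*}$. The multipliers $P$ decrease. Summation by parts therefore shows that replacing the values $Z$ by $Z^*$ in every class does not lower the payoff.

After this replacement, let $I_k$ be the number $e^{-Z^*}/(1-\beta_G)$ attached to the $k$th look. Let $c_G(a)$ be the number of $r$ with $e^{-Z^*_r}/(1-\beta_G)>a$. The payoff is

$$\int_0^\infty\sum_{k:\,I_k>a}(P_{k-1}-P_k)\,da\ \le\ \int_0^\infty\Bigl(1-\prod_G\beta_G^{\,c_G(a)}\Bigr)da ,$$

since deleting the looks with $I_k\le a$ can only increase the inner sum, which then telescopes. For each $a>0$, the index strategy begins with exactly the looks counted by the $c_G(a)$. It therefore attains the bound. ∎

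**7. An example.** Three cells lie in a row. Let $u=1$ and

$$K=\begin{pmatrix}1&a_1&a_2\\a_1&1&a_1\\a_2&a_1&1\end{pmatrix},\qquad 1\ge a_1\ge a_2>0 .$$

The maximum principle can fail only for an allocation to the two end cells, and equal amounts are worst. Hence

$$\kappa=\max\Bigl\{1,\ \frac{2a_1}{1+a_2}\Bigr\}.$$

By Theorems 1 and 2, the index rule with divisible effort is always optimal exactly when $2a_1\le1+a_2$, that is, when the danger is convex in the distance.

Assume this. Let $s$ be uniform, let detection be exponential with a common rate $\alpha$, and put $\omega=1+\alpha$. The solution of $(K+\alpha I)\gamma=(1,1,1)$ is

$$\gamma=\frac{(\omega-a_1,\ \ \omega+a_2-2a_1,\ \ \omega-a_1)}{\omega(\omega+a_2)-2a_1^2}.$$

Effort in these proportions keeps the three levels equal, and so is optimal. If $a_1>a_2$, the middle cell receives less than either end, although the object is equally likely to be there. The value is

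$$V(\infty)=\frac\alpha3\,|\gamma|=\frac{\alpha\,(3\omega+a_2-4a_1)}{3\,[\omega(\omega+a_2)-2a_1^2]}.$$

When $a_1=a_2=1$ this reduces to $\alpha/(\alpha+3)$, the probability that detection at rate $\alpha/3$ precedes destruction at rate 1.

With indivisible looks and $\beta_{ij}=e^{-\varepsilon K_{ij}}$, $\varepsilon>0$, Theorem 5 shows that the unweighted rule is optimal for all $p$ and $s$ exactly when $a_1=a_2$. Throughout the convex range, Theorem 4 guarantees it the fraction $e^{-\varepsilon/2}$ of the value.

## REFERENCES

[1] Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *J. ACM* **63**, Article 27.

[2] Farkas, B. and Nagy, B. (2008). Transfinite diameter, Chebyshev constant and energy on locally compact spaces. *Potential Anal.* **28** 241–260.

[3] Frostman, O. (1935). Potentiel d'équilibre et capacité des ensembles. *Medd. Lunds Univ. Mat. Sem.* **3** 1–118.

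[4] Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* **41** 148–177.

[5] Grinberg, D. and Petrov, F. (2021). A greedoid and a matroid inspired by Bhargava's $p$-orderings. *Electron. J. Combin.* **28**, Paper 3.6.

[6] Hall, G. J., Jr. (1976). Sequential search with random overlook probabilities. *Ann. Statist.* **4** 807–816.

[7] Iida, K. (1992). Forestalling detection in two-sided search. In *Studies on the Optimal Search Plan*. Springer, New York.

[8] Kadane, J. B. (1969). Quiz show problems. *J. Math. Anal. Appl.* **27** 609–623.

[9] Koopman, B. O. (1957). The theory of search III. The optimum distribution of searching effort. *Operations Res.* **5** 613–626.

[10] Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer, Berlin.

[11] Lidbetter, T. (2020). Search and rescue in the face of uncertain threats. *European J. Oper. Res.* **285** 1153–1160.

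[12] Marathe, M. V., Breu, H., Hunt, H. B., III, Ravi, S. S. and Rosenkrantz, D. J. (1995). Simple heuristics for unit disk graphs. *Networks* **25** 59–68.

[13] Matula, D. (1964). A periodic optimal search. *Amer. Math. Monthly* **71** 15–21.

[14] Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17** 533–540.

[15] Nash, P. (1980). A generalized bandit problem. *J. Roy. Statist. Soc. B* **42** 165–169.

[16] Ninomiya, N. (1957). Étude sur la théorie du potentiel pris par rapport au noyau symétrique. *J. Inst. Polytech. Osaka City Univ. A* **8** 147–179.

[17] Stone, L. D. (1975). *Theory of Optimal Search*. Academic Press, New York.

[18] Sweat, C. W. (1970). Sequential search with discounted income, the discount a function of the cell searched. *Ann. Math. Statist.* **41** 1446–1455.

[19] Ugaheri, T. (1950). On the general potential and capacity. *Japan. J. Math.* **20** 37–43.

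[20] Yao, M., Lidbetter, T. and Baykal-Gürsoy, M. (2026). Quiz show games: searching with bimodal hiding. arXiv:2607.12867.
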